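\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Ls}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\CAR}{\operatorname{CAR}}

\begin{document}

\title{\textbf{Which Local Projection Best Captures Nonlinearities When the Model Is Unknown?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
You (2026) proves that, in a Gaussian quadratic autoregression, a local projection (LP) with a squared shock and a shock-state interaction approximates the true response at least as well as three common LPs at every shock size. We show that this ranking can reverse in other models, and we replace it with a guarantee that requires neither a quadratic model nor Gaussian shocks. A reweighted LP, computed without the shock density or a bandwidth, is at every shock size as accurate as the best response function linear in the same state proxies, up to an explicit finite-sample remainder. No estimator improves that remainder by more than a constant factor in the worst case. The outcome may be discontinuous in the shock. In You's unconditional squared distance, the minimax remainder is of order $T^{-2/3}$ for Gaussian shocks, times a logarithmic factor that we determine. No continuous positive shock density permits the rate $1/T$. For Gaussian shocks, a variant keeps the minimax rate and equals You's estimator with probability tending to one in quadratic models. (JEL C14, C22, C32)
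\end{abstract}

\section{Introduction}

The effect of a macroeconomic shock may depend on its sign, on its size, and on the state of the economy. Researchers who estimate such effects by local projections (LP; Jord\`a, 2005) usually allow for this by adding a few nonlinear regressors. The resulting regressions are approximations, so choosing among them requires a comparison of their errors.

You (2026) makes this comparison for four specifications: the linear LP (\textit{Linear}), an LP that interacts the shock with its sign (\textit{AsymLP}), one that interacts it with a lagged state proxy (\textit{LagLP}), and one that also includes the squared shock (\textit{Feas}). Theorem 1 of that paper shows that \textit{Feas} has the smallest mean-squared error at every shock size. It concerns population coefficients in a univariate quadratic autoregression (QAR) with Gaussian shocks. Is there an LP with such a guarantee when the model and the shock distribution are unknown? How much of the guarantee is lost in estimation?

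Our first contribution is to determine the reach of the original ranking. It extends to quadratic vector autoregressions (QVARs) with non-Gaussian shocks. Outside the quadratic class, \textit{Feas} can be the worst of the four. In every model we consider, the best approximation is given by a regression of a reweighted outcome on the proxies, which we call \textit{Shift}. It reduces to \textit{Feas} in quadratic models. These population results are elementary, and \textit{Shift} is infeasible because its weights involve the shock density.

Our second and main contribution is a feasible version of \textit{Shift} with an optimal finite-sample guarantee. Its weights are counts of shifted shocks in the gaps between other observed shocks. With $T$ observations, Theorem~\ref{thm:main} gives
\[
\text{expected loss at shock size }\delta\ \le\ \text{smallest population loss at }\delta\ +\ C\rho_T(\delta)
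\]
for all $\delta\in\R$. The smallest loss is taken over all response functions that are linear in the proxies, with arbitrary dependence on $\delta$. The bound is uniform over a class of processes restricted only by shock exogeneity, moment growth and weak dependence. The shock may have any positive log-concave density or a Student density with enough moments. The remainder $\rho_T(\delta)$ is explicit. For shock sizes bounded away from zero, no estimator improves it by more than a constant factor, even with knowledge of the shock density.

Our third contribution is to find the minimax rate in You's unconditional distance, which averages the loss over the distribution of the shock (Theorem~\ref{thm:rates}). For Gaussian shocks and outcomes that grow at most like the $p$-th power of the shock, the rate for the excess squared distance is $T^{-2/3}(\log T)^{p-2/3}$. It is slower than $1/T$ for every continuous positive density. For Gaussian shocks we also show that the optimal rate is compatible with reporting the \textit{Feas} estimate, with probability tending to one, when the data come from a QVAR (Theorem~\ref{thm:hybrid}).

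Apart from You (2026), the closest work is Gon\c{c}alves, Herrera, Kilian, Pesavento, and Kelanemer Holban (2026). They obtain $\sqrt T$ inference on the response to a shock of fixed size, unconditionally or given a discrete state. They assume a bounded density ratio, which excludes Gaussian shocks, and convergence rates for two nonparametric first stages. Nikolaishvili (2026) allows unbounded ratios and obtains uniform inference over a fixed compact interval of shock sizes, again under conditions on the first stages. Our bounds need no first-stage rates and no smoothness of the outcome, cover all shock sizes, and come with matching lower bounds. Covering all sizes matters, because the Gaussian rate is determined by shocks of order $\sqrt{\log T}$. Those two papers allow shocks identified through controls and provide confidence sets, which we do not.

Kolesár and Plagborg-M{\o}ller (2025) and Winkler (2026) interpret linear and state-dependent LP coefficients through weighted averages of marginal effects. David, Giacomini, Jiao, and Wang (2026) estimate state dependence nonparametrically when the outcome is linear in the shock.

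Several of our tools come from elsewhere. The density-ratio representation of a shift is used by D\'iaz Mu\~noz and van der Laan (2012) and Gon\c{c}alves et al.\ (2026). Semenova and Chernozhukov (2021) regress an unbiased signal on covariates to obtain a best linear approximation. Lewbel and Schennach (2007) replace an unknown density by sample spacings, and Lin, Ding, and Han (2023) show that matching counts estimate density ratios. Portier, Truquet, and Yamane (2023) and Viel (2026) study matching under covariate shift for independent data and smooth regression functions. Lower bounds based on unobserved cells appear in off-policy evaluation (Ma, Zhu, Jiao, and Wainwright, 2021), and Khan and Tamer (2010) link slow rates to thin tails.

Section~\ref{sec:fail} describes the setting and the failure of the ranking. Section~\ref{sec:perf} introduces \textit{Shift} and states the main results. Section~\ref{sec:hybrid} combines it with \textit{Feas}, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

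\section{Failure of the Ranking Outside the Quadratic Class}\label{sec:fail}

\subsection{Setup: A General Nonlinear Model}

\noindent\textbf{Model.} Fix a horizon $h\ge0$. The outcome $y_t$ and the shock $u_t$ are scalars adapted to a filtration $\F_t$. The vector $x_t=(1,z_{t-1}')'\in\R^d$ contains a constant and $\F_{t-1}$-measurable state proxies. We observe $(y_t,u_t,x_t)$ for $t=1,\dots,T$. All processes are jointly stationary.

\begin{assumption}[Observed shock]\label{as:shock}
$y_{t+h}=\psi(u_t,U_t)$ for a measurable function $\psi$ and a random vector $U_t$, and $u_t$ is independent of $(U_t,\F_{t-1})$. The shock has a continuous, everywhere positive density $f$ with mean zero, variance one and a finite fourth moment.
\end{assumption}

Let $g_t(u)=\E[\psi(u,U_t)\mid\F_{t-1}]$ and $Q=\E[x_tx_t']$. Fix $p\ge0$ such that
\[
G(u)\equiv(1+|u|)^p
\]
satisfies $\E[G(u_t)^2]<\infty$. Norms are Euclidean or Frobenius, $\|v\|_Q^2=v'Qv$, and $e_1$ is the first unit vector. For a random vector or matrix, $\Var$ denotes the sum of the variances of its entries.

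\begin{assumption}[Growth and dependence]\label{as:mom}
$\lambda I\preceq Q\preceq MI$, and for all $u\in\R$ and $n\ge1$,
\begin{gather*}
\E\|x_t\psi(u,U_t)\|^2\le MG(u)^2,\\
\Var\Big(\sum_{t=1}^n x_tg_t(u)\Big)\le MnG(u)^2,\qquad
\Var\Big(\sum_{t=1}^n x_tx_t'\Big)\le Mn .
\end{gather*}
\end{assumption}

We fix $0<\lambda\le1$ and $M\ge d^2$, and write $\mathcal P$ for the class of processes that satisfy both assumptions with the given $(f,p,h,d,\lambda,M)$. The variance bounds follow from uniformly summable autocovariances. The function $\psi$ may have kinks and jumps, and the true state may be latent and of any dimension.

In the QVAR of You (2026), $\psi(u,U_t)$ is quadratic in $u$ with a nonrandom coefficient $q_h$ on $u^2$. The other coefficients of $g_t(u)$ are polynomials in the lagged outcome and state. By Lemma 3 of that paper, these variables and finite-lag proxies have moments of all orders and geometrically decaying physical dependence. Polynomials in them therefore have summable autocovariances. A Gaussian QVAR with nonsingular $Q$ thus satisfies Assumption~\ref{as:mom} with $p=2$ and suitable $(\lambda,M)$.

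\medskip\noindent\textbf{True Impulse Responses.} As in You (2026), the target is the conditional average response of Gon\c{c}alves, Herrera, Kilian, and Pesavento (2024):
\[
\CAR_t(\delta)=\E[\psi(u_t+\delta,U_t)-\psi(u_t,U_t)\mid\F_{t-1}]=\int g_t(u)\{f(u-\delta)-f(u)\}\,du .
\]

\noindent\textbf{Specifications.} Each specification regresses $y_{t+h}$ on an intercept, square-integrable $\F_{t-1}$-measurable controls, and shock terms. The shock terms are $u_t$ for \textit{Linear}, $u_tx_t$ for \textit{LagLP}, and $(u_tx_t',u_t^2)'$ for \textit{Feas}. \textit{AsymLP} runs \textit{Linear} separately for positive and negative shocks and uses the slope that matches the sign of $\delta$. Each population impulse response has the form $x_t'\beta(\delta)$. For example, if $\theta_1$ and $\theta_2$ are the \textit{Feas} coefficients on $u_tx_t$ and $u_t^2$, then $\beta^{Feas}(\delta)=\theta_1\delta+\theta_2\delta^2e_1$.

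\begin{definition}[Approximation error]
For a measurable function $\beta:\R\to\R^d$, let
\[
\Ls(\beta;\delta)=\E\big[(\CAR_t(\delta)-x_t'\beta(\delta))^2\big],\qquad
D^2(\beta)=\int\Ls(\beta;\delta)f(\delta)\,d\delta .
\]
Write $\Ls^{spec}(\delta)=\Ls(\beta^{spec};\delta)$.
\end{definition}

Since $u_t$ is independent of $\F_{t-1}$, these are You's shock-conditional loss and the horizon-$h$ term of You's squared unconditional distance. For an estimator $\hat\beta$, we evaluate the functions $\Ls(\cdot\,;\delta)$ and $D^2(\cdot)$ at the estimate, which gives random variables.

\subsection{Why the Ranking Fails}

Suppose the shock is Gaussian, and let $H_k$ be the monic Hermite polynomials. Then $\E[H_k(u_t+\delta)]=\delta^k$. Least squares fits the lowest Hermite coefficients of the outcome, so it fits the Taylor coefficients of the response at $\delta=0$. This can be a poor approximation at shocks of ordinary size.

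\begin{proposition}\label{prop:reverse}
Let $u_t$ be i.i.d.\ $\mathcal N(0,1)$, $h=0$, $z_{t-1}=u_{t-1}$, and
\[
y_t=u_{t-1}\{3H_1(u_t)-H_3(u_t)\}+H_2(u_t)-\tfrac15H_4(u_t).
\]
Then $D^2$ equals $7.2$ for \textit{Linear}, about $12.5$ for \textit{AsymLP}, $16.2$ for \textit{LagLP}, and $19.2$ for \textit{Feas}. Its minimum over all $\beta$ is zero.
\end{proposition}

The proxy in this example is the true state, so the reversal has nothing to do with proxy error.

\section{Performance of Reweighted Local Projections}\label{sec:perf}

\subsection{The Shift Specification}

\noindent\textbf{Infeasible Specification.} For each $\delta$, \textit{Shift} regresses a reweighted outcome on $x_t$. Its population coefficient is
\begin{equation}\label{eq:star}
\beta^*(\delta)=Q^{-1}\E\Big[x_t\Big(\frac{f(u_t-\delta)}{f(u_t)}-1\Big)y_{t+h}\Big].
\end{equation}
Write $\Ls^*(\delta)=\Ls(\beta^*;\delta)$ and $m(u)=\E[x_t\psi(u,U_t)]$.

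\begin{proposition}\label{prop:pop}
Suppose Assumptions~\ref{as:shock} and~\ref{as:mom} hold.

\noindent(i) For every $\beta$ and $\delta$,
\begin{equation}\label{eq:pyth}
\Ls(\beta;\delta)=\Ls^*(\delta)+\|\beta(\delta)-\beta^*(\delta)\|_Q^2 .
\end{equation}
(ii) Suppose that, for some $\alpha_0,\alpha_1\in\R^d$ and $q\in\R$,
\begin{equation}\label{eq:quad}
Q^{-1}m(u)=\alpha_0+\alpha_1u+qu^2e_1\quad\text{for almost every }u.
\end{equation}
Then $(\theta_1,\theta_2)=(\alpha_1,q)$ and $\beta^{Feas}=\beta^*$. Moreover,
\begin{align*}
\Ls^{LagLP}(\delta)&=\Ls^*(\delta)+q^2(\delta^2-\mu_3\delta)^2,\\
\Ls^{Linear}(\delta)&=\Ls^{LagLP}(\delta)+\delta^2\Var(x_t'\alpha_1),\\
\Ls^{AsymLP}(\delta)&=\Ls^*(\delta)+\delta^2\Var(x_t'\alpha_1)+q^2(\delta^2-\tau_\pm\delta)^2\quad\text{for }\pm\delta>0,
\end{align*}
where $\mu_3=\E[u_t^3]$ and $\tau_\pm=\Cov(u_t^2,u_t\mid\pm u_t>0)/\Var(u_t\mid\pm u_t>0)$.

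\noindent(iii) If the shock is Gaussian, then $\beta^{Feas}=\beta^*$ only if \eqref{eq:quad} holds.
\end{proposition}

Condition \eqref{eq:quad} holds in a QVAR whatever the shock density. In the Gaussian QAR, $\CAR_t(\delta)=\sigma\phi_1^h\delta+a_hs_{t-1}\delta+q_h\delta^2$, where $s_t=\phi_1s_{t-1}+\sigma u_t$ is the latent state. With $z_{t-1}=y_{t-1}$ we have $\mu_3=0$ and $\Ls^*(\delta)=a_h^2\delta^2\sigma^2_{s|y}$, where $\sigma^2_{s|y}$ is the residual variance from projecting $s_{t-1}$ on $(1,y_{t-1})$. Part (ii) then gives Theorem 1 of You (2026).

\begin{remark}[The role of the proxies]
The loss $\Ls^*(\delta)$ is the variance of the response that $x_t$ leaves unexplained, and it cannot rise when proxies are added. If $z_{t-1}$ consists of regime dummies, $x_t'\beta^*(\delta)$ is exactly the average response in the current regime. In the QAR, including $u_{t-1},\dots,u_{t-k}$ gives $\Ls^*(\delta)\le a_h^2\delta^2\phi_1^{2k}\Var(s_t)$.
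\end{remark}

\noindent\textbf{Feasible Specification.} The ratio in \eqref{eq:star} is unknown, and it can be very large where shocks are rare. We replace it by a count. Let $n=\lfloor(T-h)/3\rfloor$.
\begin{enumerate}
\item Use the $n$ shocks $u_{2n+h+1},\dots,u_{3n+h}$ as \emph{cut points}. They divide the real line into $n+1$ \emph{gaps}, two of them unbounded.
\item For $t\le n$, let $N_t(\delta)$ be the number of dates $s\in\{n+h+1,\dots,2n+h\}$ for which $u_s+\delta$ lies in the same gap as $u_t$.
\item Compute
\begin{equation}\label{eq:est}
\hat\beta(\delta)=\hat Q^{-1}\frac1n\sum_{t=1}^nx_t\,\frac{n+1}{2n}\{N_t(\delta)-N_t(0)\}\,y_{t+h},
\end{equation}
where $\hat Q$ is $n^{-1}\sum_{t\le n}x_tx_t'$ with any eigenvalue below $\lambda$ raised to $\lambda$.
\end{enumerate}
Apart from the safeguard against collinear proxies, \eqref{eq:est} is a least squares regression. It does not use $f$, $p$ or $M$.

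\subsection{Analytic Results}

The upper bounds use the following conditions on the shock density.

\begin{assumption}[Shock density]\label{as:dens}
There are $K<\infty$ and $\kappa>2$ such that:

\noindent(i) for each $\delta$, the real line is a union of at most $K$ disjoint intervals on each of which $u\mapsto f(u-\delta)/f(u)$ is monotone;

\noindent(ii) $\E[G(u_t)^\kappa\mid u_t\in I]\le K\inf_{I}G^\kappa$ for every nondegenerate interval $I$.
\end{assumption}

\begin{proposition}\label{prop:dens}
Assumption~\ref{as:dens} holds for every positive log-concave density and every $p\ge0$. It holds for the standardized Student density with $\nu>\max\{4,2p\}$ degrees of freedom.
\end{proposition}

Divide the real line into consecutive intervals $\mathcal C_1,\dots,\mathcal C_T$, called \emph{cells}, each of probability $1/T$ under $f$. Define
\begin{equation}\label{eq:rho}
A_j(\delta)=\int_{\mathcal C_j}G(u)f(u-\delta)\,du,\qquad
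\rho_T(\delta)=\sum_{j=1}^TA_j(\delta)^2,\qquad
\bar\rho_T=\int\rho_T(\delta)f(\delta)\,d\delta .
\end{equation}
When $p=0$, $\rho_T(\delta)$ is the probability that two independent shocks, both shifted by $\delta$, land in the same cell. It is large when the shift moves much of the distribution into a region that holds few observations.

Below, $c$, $C$ and $T_0$ are positive constants that depend only on $(f,p,h,d,\lambda,M)$ unless stated otherwise. They do not depend on $T$ or $\delta$. We write $a\asymp b$ if $cb\le a\le Cb$. Infima over $\tilde\beta$ range over all estimators, including those that use $f$, $p$, $\lambda$ and $M$.

\begin{theorem}[Optimal conditional MSE given $u_t=\delta$]\label{thm:main}
Suppose Assumption~\ref{as:dens} holds and $T\ge T_0$.

\noindent(i) For every process in $\mathcal P$ and every $\delta\in\R$,
\[
\E\,\Ls(\hat\beta;\delta)\le\Ls^*(\delta)+C\rho_T(\delta).
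\]
In particular, $\E\,\Ls(\hat\beta;\delta)\le\Ls^{spec}(\delta)+C\rho_T(\delta)$ for each of \textit{Linear}, \textit{AsymLP}, \textit{LagLP} and \textit{Feas}.

\noindent(ii) For every $\delta_0>0$ there is $c(\delta_0)>0$ such that, for all $|\delta|\ge\delta_0$,
\[
\inf_{\tilde\beta}\sup_{\mathcal P}\big\{\E\,\Ls(\tilde\beta;\delta)-\Ls^*(\delta)\big\}\ge c(\delta_0)\,\rho_T(\delta).
\]
\end{theorem}

The comparison in part (i) charges \textit{Shift} for its sampling error, while the other specifications are evaluated at their population coefficients. The Cauchy--Schwarz inequality in each cell gives
\[
\rho_T(\delta)\le\frac1T\int G(u)^2\frac{f(u-\delta)^2}{f(u)}\,du .
\]
The integral is finite for the Gaussian, Laplace and logistic densities and for the Student densities of Proposition~\ref{prop:dens}. For these, $\hat\beta(\delta)$ is $\sqrt T$-consistent at each fixed $\delta$. By \eqref{eq:pyth}, its expected loss is eventually strictly below that of any specification with $\beta^{spec}(\delta)\ne\beta^*(\delta)$. The next theorem shows that the $\sqrt T$ rate does not survive averaging over shock sizes.

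\begin{theorem}[Optimal unconditional distance]\label{thm:rates}
Let $T\ge T_0$ and $R_T=\inf_{\tilde\beta}\sup_{\mathcal P}\{\E D^2(\tilde\beta)-D^2(\beta^*)\}$.

\noindent(i) For every density allowed by Assumption~\ref{as:shock}, $R_T\ge c\bar\rho_T$ and $\bar\rho_T\ge c(\log T)/T$.

\noindent(ii) Under Assumption~\ref{as:dens}, $R_T\asymp\bar\rho_T$, and $\hat\beta$ attains this order.

\noindent(iii) In particular,
\[
R_T\asymp\begin{cases}
T^{-2/3}(\log T)^{p-2/3}&\text{for Gaussian shocks},\\
T^{-1}(\log T)^{2p+1}&\text{for Laplace or logistic shocks},\\
T^{-(\nu-2p)/(\nu+1)}&\text{for Student shocks with }\nu>\max\{4,2p\}.
\end{cases}
\]
\end{theorem}

The single estimator \eqref{eq:est} attains all of these rates. When $p=0$, exponential tails are the most favorable case, since they attain the universal bound in part (i).

To see where the exponent $2/3$ comes from, note that a Gaussian sample contains almost no shocks above $b\approx\sqrt{2\log T}$. A shift of size $\delta<b$ moves probability of roughly $e^{-(b-\delta)^2/2}$ into that region. The distance squares this amount and weights it by $e^{-\delta^2/2}$. The product is largest at $\delta=2b/3$, where it is $e^{-b^2/3}\approx T^{-2/3}$. Bounding finitely many derivatives of $\psi$ does not change the exponent; see Remark~\ref{rem:smooth} in the Appendix.

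\section{Retaining \textit{Feas} in Quadratic Models}\label{sec:hybrid}

In a Gaussian QVAR, least squares estimates \textit{Feas} at the parametric rate. We now show that this advantage can be kept. Let $f$ be the standard normal density $\varphi$.

Write $v_t=(u_tx_t',u_t^2)'$ and $\vartheta=(\theta_1',\theta_2)'$. Let $\hat\vartheta$ be the least squares estimate from \textit{Feas}, computed with a generalized inverse if necessary, and let $\hat\beta^{Feas}$ be the implied response function. Let $\hat\Delta$ be the estimator \eqref{eq:est} with $y_{t+h}$ replaced by $y_{t+h}-\hat\vartheta'v_t$. It estimates the part of the response that \textit{Feas} misses. Fix a bound $B<\infty$ and define
\[
\hat\beta^{Hyb}=\begin{cases}
\hat\beta^{Feas}&\text{if }\|\hat\vartheta\|\le B\text{ and }\int\|\hat\Delta(\delta)\|^2\varphi(\delta)\,d\delta\le T^{-2/3}\log T,\\
\hat\beta&\text{otherwise.}
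\end{cases}
\]

\begin{theorem}[Minimax rate and agreement with \textit{Feas}]\label{thm:hybrid}
Let the shock be Gaussian.

\noindent(i) For every $p\ge2$ and $T\ge T_0$, $\sup_{\mathcal P}\{\E D^2(\hat\beta^{Hyb})-D^2(\beta^*)\}\le CR_T$, where $C$ may also depend on $B$.

\noindent(ii) Suppose the data follow a stationary Gaussian QVAR, the proxies and controls are affine in finitely many lags of outcomes and shocks, and the \textit{Feas} regressors have a nonsingular second-moment matrix (Assumptions 2 and 3 of You, 2026). If $Q\succeq\lambda I$ and $\|\vartheta\|<B$, then $\Pp(\hat\beta^{Hyb}=\hat\beta^{Feas})\to1$.
\end{theorem}

At each such QVAR, the hybrid therefore has the same limiting distribution as \textit{Feas}. The threshold works because the QVAR residual grows only linearly in the shock. Its estimated response then has squared norm of order at most $T^{-2/3}(\log T)^{1/3}$, while the minimax rate for $p\ge2$ is at least of order $T^{-2/3}(\log T)^{4/3}$.

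\section{Conclusion}\label{sec:concl}

\textit{Feas} is the best approximation in quadratic models because it coincides there with \textit{Shift}. In other models it can be worse than a linear LP, while \textit{Shift} remains best and can be estimated at the minimax rate without knowing the shock distribution. This suggests reporting \textit{Shift} next to \textit{Feas} at the shock sizes of interest, with $\hat\Delta$ as a measure of their disagreement.

Our optimality statements hold up to constants, and splitting the sample in three is likely to be costly in short samples. Sharp constants and confidence sets valid over all of $\mathcal P$ remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item David, J. M., R. Giacomini, X. Jiao, and W. Wang (2026): ``Causal State-Dependent Local Projections,'' arXiv:2605.05404.
\item D\'iaz Mu\~noz, I., and M. van der Laan (2012): ``Population Intervention Causal Effects Based on Stochastic Interventions,'' \emph{Biometrics}, 68, 541--549.
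\item Efron, B., and C. Stein (1981): ``The Jackknife Estimate of Variance,'' \emph{Annals of Statistics}, 9, 586--596.
\item Gon\c{c}alves, S., A. M. Herrera, L. Kilian, and E. Pesavento (2024): ``State-Dependent Local Projections,'' \emph{Journal of Econometrics}, 244, 105702.
\item Gon\c{c}alves, S., A. M. Herrera, L. Kilian, E. Pesavento, and I. Kelanemer Holban (2026): ``Semiparametric Local Projections,'' arXiv:2606.13519.
\item Jord\`a, \`O. (2005): ``Estimation and Inference of Impulse Responses by Local Projections,'' \emph{American Economic Review}, 95, 161--182.
\item Khan, S., and E. Tamer (2010): ``Irregular Identification, Support Conditions, and Inverse Weight Estimation,'' \emph{Econometrica}, 78, 2021--2042.
\item Koles\'ar, M., and M. Plagborg-M{\o}ller (2025): ``Dynamic Causal Effects in a Nonlinear World: The Good, the Bad, and the Ugly,'' \emph{Journal of Business \& Economic Statistics}, 43, 737--754.
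\item Lewbel, A., and S. M. Schennach (2007): ``A Simple Ordered Data Estimator for Inverse Density Weighted Expectations,'' \emph{Journal of Econometrics}, 136, 189--211.
\item Lin, Z., P. Ding, and F. Han (2023): ``Estimation Based on Nearest Neighbor Matching: From Density Ratio to Average Treatment Effect,'' \emph{Econometrica}, 91, 2187--2217.
\item Ma, C., B. Zhu, J. Jiao, and M. J. Wainwright (2021): ``Minimax Off-Policy Evaluation for Multi-Armed Bandits,'' arXiv:2101.07781.
\item Nikolaishvili, G. (2026): ``Uniform Inference on Impulse Response Surfaces,'' arXiv:2612.32105.
\item Portier, F., L. Truquet, and I. Yamane (2023): ``Nearest Neighbor Sampling for Covariate Shift Adaptation,'' arXiv:2312.09969.
\item Semenova, V., and V. Chernozhukov (2021): ``Debiased Machine Learning of Conditional Average Treatment Effects and Other Causal Functions,'' \emph{Econometrics Journal}, 24, 264--289.
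\item Viel, S. (2026): ``Nearest-Neighbour Matching on Unbounded Supports and Covariate Shift Transfer,'' arXiv:2605.16027.
\item Winkler, V. (2026): ``State-Dependent Local Projections and Vector Autoregressions,'' arXiv:2601.01622.
\item You, Z. (2026): ``How Well Are State-Dependent Local Projections Capturing Nonlinearities?'' arXiv:2602.14455.
\end{list}}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

We repeatedly use $\|m(u)\|\le\sqrt M\,G(u)$ and $G(\delta)/G(u)\le G(u+\delta)\le G(u)G(\delta)$. By Cauchy--Schwarz, $\rho_T(0)\le\E[G(u_t)^2]/T$ and $\rho_T(\delta)\ge(\E[G(u_t+\delta)])^2/T\ge cG(\delta)^2/T$. Hence
\begin{equation}\label{eq:basic}
\rho_T(0)+\frac{G(\delta)^2}{T}+\frac{\E[G(u_t+\delta)^2]}{T}\le C\rho_T(\delta)\qquad\text{for all }\delta .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:reverse}}

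The true response is $z_{t-1}(3\delta-\delta^3)+\delta^2-\delta^4/5$. It has the form $x_t'\beta(\delta)$, so the minimum of $D^2$ is zero. By orthogonality of the Hermite polynomials, \textit{Linear} reports $0$, \textit{LagLP} reports $3z_{t-1}\delta$, and \textit{Feas} reports $3z_{t-1}\delta+\delta^2$. The first four even Gaussian moments are $1,3,15,105$, so
\[
\E(3u_t-u_t^3)^2=6,\quad\E(u_t^2-u_t^4/5)^2=1.2,\quad\E u_t^6=15,\quad\E(u_t^4/5)^2=4.2 .
\]
The three squared distances are $6+1.2$, $15+1.2$ and $15+4.2$.

Let $a=\sqrt{2/\pi}$. The absolute moments of orders $1,3,5$ are $a,2a,8a$. \textit{AsymLP} reports $\tau|\delta|$, where
\[
\tau=\frac{\Cov(H_2(u_t)-H_4(u_t)/5,\,|u_t|)}{\Var|u_t|}=\frac{1.2a}{1-a^2}.
\]
Its squared distance is $7.2+\tau^2-2\tau(2a-8a/5)\approx12.46$. \qed

\subsection{Proof of Proposition~\ref{prop:pop}}

(i) Independence gives $\E[x_ty_{t+h}\mid u_t]=m(u_t)$, and iterated expectations give $\E[x_tg_t(u)]=m(u)$. By Fubini's theorem,
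\begin{equation}\label{eq:normal}
\E[x_t\CAR_t(\delta)]=\int m(u)\{f(u-\delta)-f(u)\}\,du=Q\beta^*(\delta).
\end{equation}
The response is square integrable by Minkowski's inequality. Thus $x_t'\beta^*(\delta)$ is its orthogonal projection on $x_t$, and \eqref{eq:pyth} follows.

(ii) By \eqref{eq:normal} and $\E u_t=0$, we have $\beta^*(\delta)=\alpha_1\delta+q\delta^2e_1$. The variables $u_tx_t$ and $u_t^2-1$ have mean zero given $\F_{t-1}$. They are therefore orthogonal to the intercept, the controls and $x_t'\alpha_0$. They are also orthogonal to $y_{t+h}-x_t'Q^{-1}m(u_t)$, because this difference times $x_t$ has mean zero given $u_t$, and $x_t$ contains a constant.

The slopes can thus be found by projecting $u_tx_t'\alpha_1+q(u_t^2-1)$ on the centered shock terms. This gives $(\alpha_1,q)$ for \textit{Feas}, $\alpha_1+q\mu_3e_1$ for \textit{LagLP}, and $\E[x_t'\alpha_1]+q\mu_3$ for \textit{Linear}. Given its sign, the shock is still independent of the controls, and $\E[y_{t+h}\mid u_t]=\E[x_t'\alpha_0]+\E[x_t'\alpha_1]u_t+qu_t^2$. The \textit{AsymLP} slopes are therefore $\E[x_t'\alpha_1]+q\tau_\pm$. Substitution in \eqref{eq:pyth} gives the three formulas.

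(iii) Let $\ell(u)=Q^{-1}m(u)-\theta_1u-\theta_2u^2e_1$. If $\beta^{Feas}=\beta^*$, then \eqref{eq:normal} shows that $\E[\ell(u_t+\delta)]$ does not depend on $\delta$. The normal location family is complete, so $\ell$ is almost everywhere constant. \qed

\subsection{Proof of Proposition~\ref{prop:dens}}

If $\log f$ is concave, then $\log f(u-\delta)-\log f(u)$ is monotone in $u$. For a Student density, its derivative is a polynomial of degree at most two divided by a positive function, so three intervals suffice. This gives condition (i).

For condition (ii), split $I$ at zero if it contains zero in its interior. Both parts then have $\inf G=1$. After a reflection, it suffices to treat $I\subset[0,\infty)$, with left endpoint $b$. Since $G$ is nondecreasing there, the conditional mean on $I$ is at most $\E[G(u_t)^\kappa\mid u_t>b]$.

A log-concave density has a log-concave survival function. Hence the law of $u_t-b$ given $u_t>b$ decreases stochastically in $b$, and
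\[
\E[G(u_t)^\kappa\mid u_t>b]\le G(b)^\kappa\,\E[G(u_t-b)^\kappa\mid u_t>b]\le G(b)^\kappa\,\E[G(u_t)^\kappa\mid u_t>0].
\]
The last expectation is finite because log-concave laws have all moments. For a Student density, choose $\kappa>2$ with $\kappa p<\nu$. The bound $CG(b)^\kappa$ follows by integrating $f(u)\asymp(1+|u|)^{-\nu-1}$. \qed

\subsection{Lemmas~\ref{lem:gaps} and~\ref{lem:bias}}

In this subsection and in the proof of Theorem~\ref{thm:main}(i), Assumption~\ref{as:dens} holds and $T_0$ is large enough that $n-1\ge T/4$. We pass to the quantile scale $v=F(u)\in(0,1)$, where $F$ is the distribution function of the shock, and keep the symbols $G$, $m$ and $g_t$ for the transformed functions. The cut points become independent uniform variables, and the cells become intervals of length $1/T$.

Fix $\delta$. Let $r$ be the density of $F(u_t+\delta)$, extended by zero outside $(0,1)$. Then $r(F(u))=f(u-\delta)/f(u)$, so $r$ has at most $K$ monotone pieces on $(0,1)$. For an interval $I\subset(0,1)$ of length $|I|$, put
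\[
\mu(I)=\int_Ir,\qquad\omega(I)=\int_IGr,\qquad G_I=\inf_IG .
\]
Then $\omega(\mathcal C_j)=A_j(\delta)$ and $\int G^2r=\E[G(u_t+\delta)^2]$, with the last expectation on the original scale. By Assumption~\ref{as:dens}(ii) and Jensen's inequality,
\begin{equation}\label{eq:A1}
\int_IG^i\le C|I|G_I^i\quad\text{for }i\in\{1,2,\kappa\},\qquad\text{and also}\quad\mu(I)G_I\le\omega(I).
\end{equation}

\begin{lemma}[Random gaps]\label{lem:gaps}
Let $I$ range over the gaps formed by $n-1$ or $n$ independent uniform points. For $i\in\{1,3\}$,
\[
\E\sum_I(n|I|)^i\omega(I)^2\le C\rho_T(\delta),
\]
and for $i\in\{1,2\}$,
\[
\frac1n\,\E\sum_I(n|I|)^i\mu(I)G_I^2\le C\rho_T(\delta).
\]
\end{lemma}

\begin{proof}
Let $I(v)$ be the gap containing $v$. The distance from $v$ to a given end of $I(v)$ exceeds $s$ with probability at most $e^{-Ts/4}$. Hence $\E(n|I(v)|)^i\le C$ for $1\le i\le6$, uniformly in $v$. The second expression in the lemma is at most
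\[
\frac1n\int G(v)^2r(v)\,\E(n|I(v)|)^i\,dv,
\]
and \eqref{eq:basic} gives its bound.

Also $\Pp(v'\in I(v))\le e^{-T|v-v'|/4}$. By Cauchy--Schwarz,
\begin{align*}
\E\sum_I(n|I|)^i\omega(I)^2
&=\iint(Gr)(v)(Gr)(v')\,\E\big[(n|I(v)|)^i\one\{v'\in I(v)\}\big]\,dv\,dv'\\
&\le C\iint(Gr)(v)(Gr)(v')e^{-T|v-v'|/8}\,dv\,dv'\\
&\le C\sum_{j,j'}A_j(\delta)A_{j'}(\delta)e^{-|j-j'|/8}.
\end{align*}
The inequality $2A_jA_{j'}\le A_j^2+A_{j'}^2$ completes the proof.
\end{proof}

Let $k_n(s)=\frac{n+1}{2}(1-|s|)_+^n$. This is a probability density with $k_n(s)\le ne^{-n|s|}$, and $\int_s^\infty k_n\le e^{-ns}$ for $s\ge0$. The next lemma is the reason that no smoothness of the outcome is needed.

\begin{lemma}[Bias of the weights]\label{lem:bias}
$\displaystyle\int_0^1G\,|k_n*r-r|\le C\rho_T(\delta)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\gamma=1-1/\kappa>1/2$. We first show that, for every interval $J\subset(0,1)$ of positive length,
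\begin{equation}\label{eq:interval}
\int_0^1G\,|k_n*\one_J-\one_J|\le C(1+n|J|)^{-\gamma}\int_JG .
\end{equation}
Let $a$ be an endpoint of $J$. For $s>0$, let $J_s$ be the set of points of $(0,1)$ within $s/n$ of $J$. It is an interval with $|J_s|\le|J|+2s/n$ and $G_{J_s}\le G_J$. H\"older's inequality and \eqref{eq:A1} give
\begin{align*}
\int_0^1G(v)\one\{|v-a|\le s/n\}\,dv
&\le(2s/n)^\gamma\Big(\int_{J_s}G^\kappa\Big)^{1/\kappa}\\
&\le C(1+s)\,n^{-\gamma}\max\{|J|,1/n\}^{1-\gamma}G_J .
\end{align*}
Integrating against $e^{-s}\,ds$ over $s>0$ yields
\begin{equation}\label{eq:exp}
\int_0^1G(v)e^{-n|v-a|}\,dv\le Cn^{-\gamma}\max\{|J|,1/n\}^{1-\gamma}G_J .
\end{equation}

Suppose $n|J|\ge1$. By the tail bound on $k_n$, $|k_n*\one_J-\one_J|(v)$ is at most the sum of $e^{-n|v-a|}$ over the two endpoints $a$. So \eqref{eq:exp} bounds the left side of \eqref{eq:interval} by $C(n|J|)^{-\gamma}|J|G_J$. Suppose instead $n|J|<1$. Then $k_n*\one_J(v)\le Cn|J|e^{-n|v-a|}$, and \eqref{eq:exp} gives $\int_0^1G\,(k_n*\one_J)\le C|J|G_J$. Since $|J|G_J\le\int_JG$, inequality \eqref{eq:interval} holds in both cases.

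Now let $P$ be one of the monotone pieces of $r$. For $\ell>0$, the set $J(\ell)=\{v\in P:r(v)>\ell\}$ is an interval, possibly empty. All the nonempty ones share an endpoint $a_P$, namely the right end of $P$ if $r$ is nondecreasing on $P$ and the left end otherwise. Hence $|v-a_P|\le|J(\ell)|$ for $v\in J(\ell)$. Since $r\one_P=\int_0^\infty\one_{J(\ell)}\,d\ell$, inequality \eqref{eq:interval} gives
\begin{align*}
\int_0^1G\,|k_n*(r\one_P)-r\one_P|
&\le C\int_0^\infty\!\!\int_{J(\ell)}\frac{G(v)}{(1+n|v-a_P|)^\gamma}\,dv\,d\ell\\
&=C\int_P\frac{G(v)r(v)}{(1+n|v-a_P|)^\gamma}\,dv
\ \le\ C\sum_{j=1}^T\frac{A_j(\delta)}{(1+|j-j_P|)^\gamma},
\end{align*}
where $j_P$ indexes a cell whose closure contains $a_P$. As $2\gamma>1$, Cauchy--Schwarz bounds the last sum by $C\rho_T(\delta)^{1/2}$. Summing over the pieces proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

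\noindent\textbf{Proof of (i).} Let $c_n=(n+1)/(2n)\le1$ and $V_t=F(u_t)$. Let $w(v)$ be $c_n$ times the number of shifted points $F(u_s+\delta)$, $n+h<s\le2n+h$, in the gap containing $v$. Put
\[
\hat\Theta(\delta)=\frac1n\sum_{t=1}^nw(V_t)x_ty_{t+h},\qquad S=\int_0^1wm,\qquad\Theta(\delta)=\int_0^1rm .
\]
Then $\hat Q\hat\beta(\delta)=\hat\Theta(\delta)-\hat\Theta(0)$ and $Q\beta^*(\delta)=\Theta(\delta)-\Theta(0)$. We bound $\hat\Theta(\delta)-S$, $S-\E S$ and $\E S-\Theta(\delta)$ in turn.

\medskip\noindent\emph{Step 1: variation in the outcomes.} The shocks that determine $w$ are i.i.d.\ and independent of $\F_{n+h}$. We condition on them, so that $w$ is a fixed bounded function. By Assumption~\ref{as:shock}, the mean of $w(V_t)x_ty_{t+h}$ given $\F_{t-1}$ is $\int w(v)x_tg_t(v)\,dv$. Let $\xi_t$ be the deviation from this mean. Then
\[
\hat\Theta(\delta)-S=\frac1n\sum_{t=1}^n\xi_t+\int_0^1w(v)\,\frac1n\sum_{t=1}^n\{x_tg_t(v)-m(v)\}\,dv .
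\]
The vector $\xi_t$ is $\F_{t+h}$-measurable with mean zero given $\F_{t-1}$. So $\xi_t$ and $\xi_{t'}$ are uncorrelated when $|t-t'|>h$. Also $\E\|\xi_t\|^2\le M\int w^2G^2$. The first term thus has second moment at most $(2h+1)Mn^{-1}\int w^2G^2$. By Minkowski's inequality and Assumption~\ref{as:mom}, the second has second moment at most $Mn^{-1}(\int wG)^2\le Mn^{-1}\int w^2G^2$.

Given only the cut points, the count in a gap $I$ is binomial with parameters $n$ and $\mu(I)$. Its second moment is at most $n\mu(I)+n^2\mu(I)^2$. Removing the conditioning and using \eqref{eq:A1} and Lemma~\ref{lem:gaps},
\[
\E\|\hat\Theta(\delta)-S\|^2\le C\,\E\sum_I\big\{|I|\mu(I)G_I^2+n|I|\omega(I)^2\big\}\le C\rho_T(\delta).
\]

\noindent\emph{Step 2: variation in the weights.} Given the cut points, $S$ is a sum of $n$ independent vectors, each equal to $c_n\int_Im$ with probability $\mu(I)$. By \eqref{eq:A1} and Lemma~\ref{lem:gaps}, its expected conditional variance is at most
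\[
Cn\,\E\sum_I\mu(I)|I|^2G_I^2\le C\rho_T(\delta).
\]
Its conditional mean is $Z=c_nn\sum_I\mu(I)\int_Im$. Let $Z_i$ be the same expression with the $i$-th cut point deleted. The Efron and Stein (1981) inequality states that a square-integrable function $Z$ of independent variables satisfies $\Var(Z)\le\sum_i\E\|Z-Z_i\|^2$ whenever $Z_i$ does not depend on the $i$-th variable.

The $i$-th cut point falls in a gap $J$ of the other $n-1$ points with probability $|J|$. It then splits $J$ into $I'$ and $I''$, and
\[
\|Z-Z_i\|=c_nn\Big\|\mu(I')\int_{I''}m+\mu(I'')\int_{I'}m\Big\|\le Cn\mu(J)\int_JG\le Cn|J|\omega(J).
\]
Lemma~\ref{lem:gaps} gives $\Var(Z)\le C\,\E\sum_J(n|J|)^3\omega(J)^2\le C\rho_T(\delta)$. Hence $\Var(S)\le C\rho_T(\delta)$.

\medskip\noindent\emph{Step 3: bias.} Two points $v,v'\in(0,1)$ share a gap with probability $(1-|v-v'|)^n$. Therefore
\[
\E w(v)=c_nn\int_0^1r(v')(1-|v-v'|)^n\,dv'=k_n*r(v).
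\]
By Lemma~\ref{lem:bias}, $\|\E S-\Theta(\delta)\|^2\le C\rho_T(\delta)$.

\medskip\noindent\emph{Step 4: conclusion.} Steps 1--3 give $\E\|\hat\Theta(\delta)-\Theta(\delta)\|^2\le C\rho_T(\delta)$ for every $\delta$, including zero. We have
\[
\hat Q\{\hat\beta(\delta)-\beta^*(\delta)\}=\{\hat\Theta(\delta)-\Theta(\delta)\}-\{\hat\Theta(0)-\Theta(0)\}+(Q-\hat Q)\beta^*(\delta).
\]
Raising eigenvalues to $\lambda$ is the Frobenius projection on the closed convex set of symmetric matrices $A\succeq\lambda I$. This set contains $Q$, so $\E\|\hat Q-Q\|^2\le M/n$. On the original scale, \eqref{eq:normal} gives $\|\beta^*(\delta)\|\le CG(\delta)$. Since $\hat Q\succeq\lambda I$ and $Q\preceq MI$,
\[
\E\|\hat\beta(\delta)-\beta^*(\delta)\|_Q^2\le C\{\rho_T(\delta)+\rho_T(0)+G(\delta)^2/n\}\le C\rho_T(\delta)
\]
by \eqref{eq:basic}. Part (i) follows from \eqref{eq:pyth}.

\medskip\noindent\textbf{Proof of (ii).} We return to the original scale. Let the shocks be i.i.d.\ with density $f$. Let the entries of $z_t$ be i.i.d.\ uniform signs, independent of the shocks, and let $\F_t$ be generated by the shocks and proxies up to date $t$. For $\varepsilon\in\{-1,1\}^T$, set
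\[
y_{t+h}=G(u_t)\sum_{j=1}^T\varepsilon_j\one\{u_t\in\mathcal C_j\}.
\]
Here $Q=I$. The three moments in Assumption~\ref{as:mom} equal $dG(u)^2$, $n(d-1)G(u)^2$ and $nd(d-1)$, so each of these processes belongs to $\mathcal P$. With $B_j(\delta)=A_j(\delta)-A_j(0)$, we have $\beta^*(\delta)=e_1\sum_j\varepsilon_jB_j(\delta)$.

Draw $\varepsilon$ uniformly. The data are a function of the shocks, the proxies, and the signs of the cells visited by $u_{1-h},\dots,u_{T-h}$. Given all of these, the signs of the unvisited cells are independent and uniform. The conditional variance of $e_1'\beta^*(\delta)$ is thus the sum of $B_j(\delta)^2$ over the unvisited cells. Each cell is unvisited with probability $(1-1/T)^T\ge1/4$. For every estimator and every $\delta$, it follows that
\begin{equation}\label{eq:bayes}
2^{-T}\sum_\varepsilon\E_\varepsilon\|\tilde\beta(\delta)-\beta^*(\delta)\|^2\ge\frac14\sum_jB_j(\delta)^2 .
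\end{equation}
Also,
\begin{equation}\label{eq:compare}
\rho_T(\delta)\le2\sum_jB_j(\delta)^2+2\rho_T(0)\le2\sum_jB_j(\delta)^2+C/T .
\end{equation}

It remains to absorb $C/T$. Let $\delta\ge\delta_0$. For $T\ge T_0$, some cell boundary $b$ lies in $[0,1]$. The function $G(u)\one\{u>b\}$ is nondecreasing and jumps by at least one at $b$. Hence
\[
\sum_{j:\,\mathcal C_j\subset[b,\infty)}B_j(\delta)\ge\Pp(b-\delta<u_t\le b)\ge\min_{b'\in[0,1]}\Pp(b'-\delta_0<u_t\le b')\equiv\eta>0 .
\]
By Cauchy--Schwarz, $\sum_jB_j(\delta)^2\ge\eta^2/T$. For $\delta\le-\delta_0$, use $G(u)\one\{u<b\}$ with a boundary $b\in[-1,0]$. Part (ii) now follows from \eqref{eq:bayes}, \eqref{eq:compare} and \eqref{eq:pyth}. This part did not use Assumption~\ref{as:dens}. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

\noindent\textbf{Proof of (i).} For integers $k\ge0$, let $\pi_k=\Pp(k\le u_t<k+1)$ and $S_k=\Pp(u_t\ge k)$. Let $c_0=\min_{[0,2]}f>0$. For $\delta\in[k,k+1]$,
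\[
A_j(\delta)\ge c_0G(k)\,\big|\mathcal C_j\cap[k+1,k+2]\big| .
\]
These lengths sum to one, and at most $T\pi_{k+1}+2$ of them are nonzero. By Cauchy--Schwarz,
\begin{equation}\label{eq:series}
\bar\rho_T\ge c_0^2\sum_{k\ge0}\frac{G(k)^2\pi_k}{T\pi_{k+1}+2}.
\end{equation}
Since $\pi_{k+1}\le S_{k+1}$ and $s\ge\log(1+s)$,
\[
\frac{T\pi_k}{T\pi_{k+1}+2}\ge\log\frac{TS_k+2}{TS_{k+1}+2}.
\]
The sum telescopes, and $G\ge1$. Thus $T\bar\rho_T\ge c_0^2\log(1+TS_0/2)\ge c\log T$.

The prior in \eqref{eq:bayes} does not depend on $\delta$. We may therefore integrate \eqref{eq:bayes} and \eqref{eq:compare} against $f$ to get $R_T\ge\bar\rho_T/8-C/T$. As $T\bar\rho_T\to\infty$, this is at least $\bar\rho_T/16$ for $T\ge T_0$.

\medskip\noindent\textbf{Proof of (ii).} Integrate Theorem~\ref{thm:main}(i) against $f$ and combine with part (i).

\medskip\noindent\textbf{Proof of (iii).} By Proposition~\ref{prop:dens}, it suffices to find the order of $\bar\rho_T$. For $b>0$, split each $A_j(\delta)$ according to whether $|u|\le b$. Applying Cauchy--Schwarz within cells to the first part gives $\bar\rho_T\le2(E_1+E_2)$, where
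\begin{gather*}
E_1=\frac1T\int_{-b}^bG(u)^2\frac{W(u)}{f(u)}\,du,\qquad W(u)=\int f(u-\delta)^2f(\delta)\,d\delta,\\
E_2=\int\Big(\int_{|u|>b}G(u)f(u-\delta)\,du\Big)^2f(\delta)\,d\delta .
\end{gather*}

\emph{Gaussian shocks.} Choose $b$ with $\Pp(u_t>b)=1/T$. By Mills' ratio, $e^{-b^2/2}\asymp b/T$ and $b^2\asymp\log T$. Completing the square gives
\begin{equation}\label{eq:square}
\varphi(u-\delta)^2\varphi(\delta)=(2\pi)^{-3/2}\exp\{-u^2/3-\tfrac32(\delta-2u/3)^2\},
\end{equation}
so $W(u)\asymp e^{-u^2/3}$. Therefore
\[
E_1\le\frac CT\int_0^bG(u)^2e^{u^2/6}\,du\le\frac CTb^{2p-1}e^{b^2/6}\le Cb^{2p-2}e^{-b^2/3}.
\]
By Minkowski's inequality,
\[
E_2\le\Big(\int_{|u|>b}G(u)W(u)^{1/2}\,du\Big)^2\le Cb^{2p-2}e^{-b^2/3}.
\]
For the reverse bound, the last cell is $(b,\infty)$. Integrating only over $(b,b+1/b)$ gives $A_T(\delta)\ge cb^{p-1}\varphi(b-\delta)$ for $\delta\in[0,b]$. By \eqref{eq:square}, $\bar\rho_T\ge cb^{2p-2}e^{-b^2/3}$. Finally,
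\[
b^{2p-2}e^{-b^2/3}\asymp b^{2p-4/3}T^{-2/3}\asymp T^{-2/3}(\log T)^{p-2/3}.
\]

\emph{Laplace, logistic and Student shocks.} These densities are symmetric and decreasing on $[0,\infty)$. Choose $b>0$ with $f(b)=1/T$. For $k\le b-1$, we have $\pi_k\ge\max\{1/T,\pi_{k+1}\}$. Hence \eqref{eq:series} gives $\bar\rho_T\ge cb^{2p+1}/T$.

In the first two cases, $f(u)\asymp e^{-a|u|}$ for some $a>0$. Direct integration gives $W\le Cf$ and $f*f(u)\le C(1+|u|)f(u)$. In the Student case, one of $|\delta|$ and $|u-\delta|$ is at least $|u|/2$. This gives $f*f(u)\le2f(u/2)\le Cf(u)$, and hence $W\le Cf$. In all three cases $E_1\le Cb^{2p+1}/T$, and by Jensen's inequality
\[
E_2\le\int_{|u|>b}G(u)^2\,f*f(u)\,du\le Cb^{2p+1}f(b)=Cb^{2p+1}/T .
\]
Thus $\bar\rho_T\asymp b^{2p+1}/T$. We have $b\asymp\log T$ in the first two cases and $b\asymp T^{1/(\nu+1)}$ in the third. \qed

\begin{remark}[Smooth outcomes]\label{rem:smooth}
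In the Gaussian case, fix an integer $k\ge1$ and a smooth nonzero function $\chi:\R\to[0,1]$ supported in $[0,1]$. With $\Pp(u_t>b)=1/T$, consider the two models $y_{t+h}=\pm b^{-k}\chi(b(u_t-b))$. Their first $k$ derivatives are bounded uniformly in $T$. They produce the same data on an event of probability at least $1/4$. For $\delta\in[0,b]$, their responses differ by at least $cb^{-k-1}\varphi(b-\delta)-2/T$. By \eqref{eq:square}, every estimator has expected excess squared distance of order at least $T^{-2/3}(\log T)^{-k-2/3}$ in one of them.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:hybrid}}

Write $\|\beta\|_\varphi^2=\int\|\beta(\delta)\|^2\varphi(\delta)\,d\delta$. By \eqref{eq:pyth}, $D^2(\beta)-D^2(\beta^*)\asymp\|\beta-\beta^*\|_\varphi^2$.

For $i=1,\dots,d+1$, let $\hat\beta_i$ be the estimator \eqref{eq:est} with $y_{t+h}$ replaced by the $i$-th entry of $v_t$. These artificial outcomes satisfy Assumption~\ref{as:shock} with $U_t=x_t$. They satisfy Assumption~\ref{as:mom} for every $p\ge2$, with a constant that depends only on $M$ and $d$. Indeed, $x_t$ times the structural function is $u$ or $u^2$ times a column of $x_tx_t'$. Their population \textit{Shift} coefficients are $\beta_i^*(\delta)=\delta e_i$ for $i\le d$, where $e_i$ is the $i$-th unit vector, and $\beta_{d+1}^*(\delta)=\delta^2e_1$. By Theorem~\ref{thm:rates}(ii), $\E\|\hat\beta_i-\beta_i^*\|_\varphi^2\le C\bar\rho_T$. Since \eqref{eq:est} is linear in the outcome,
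\begin{equation}\label{eq:lin}
\hat\Delta=\hat\beta-\sum_i\hat\vartheta_i\hat\beta_i,\qquad\text{while}\qquad\hat\beta^{Feas}=\sum_i\hat\vartheta_i\beta_i^* .
\end{equation}

\noindent\textbf{Proof of (i).} When the hybrid selects \textit{Feas}, \eqref{eq:lin} and the selection rule give
\[
\|\hat\beta^{Hyb}-\beta^*\|_\varphi\le\|\hat\beta-\beta^*\|_\varphi+(T^{-2/3}\log T)^{1/2}+B\sum_i\|\hat\beta_i-\beta_i^*\|_\varphi .
\]
The same inequality is trivial when it selects $\hat\beta$. For $p\ge2$, Theorem~\ref{thm:rates} gives $T^{-2/3}\log T\le C\bar\rho_T$ and $\bar\rho_T\asymp R_T$. Squaring and taking expectations proves the claim.

\medskip\noindent\textbf{Proof of (ii).} By Proposition~\ref{prop:pop}(ii), $\theta_2=q_h$ and $\beta^{Feas}=\beta^*$. The outcome $y_{t+h}-\vartheta'v_t$ therefore has a structural function that is affine in $u$, and its population \textit{Shift} coefficient is zero. By the discussion after Assumption~\ref{as:mom}, this outcome satisfies that assumption with $p=1$ and some finite $M$. Its estimate is $\tilde\Delta=\hat\beta-\sum_i\vartheta_i\hat\beta_i$. Theorem~\ref{thm:rates} with $p=1$ gives
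\[
\E\|\tilde\Delta\|_\varphi^2=O\big(T^{-2/3}(\log T)^{1/3}\big).
\]
Under the stated assumptions, Proposition 11 of You (2026) shows that $\sqrt T(\hat\vartheta-\vartheta)$ has a normal limit. Thus $\hat\vartheta-\vartheta=O_p(T^{-1/2})$ and $\Pp(\|\hat\vartheta\|\le B)\to1$. Since $\|\hat\beta_i\|_\varphi=O_p(1)$, equation \eqref{eq:lin} gives $\|\hat\Delta-\tilde\Delta\|_\varphi=O_p(T^{-1/2})$. Hence $\|\hat\Delta\|_\varphi^2=o_p(T^{-2/3}\log T)$, and both selection conditions hold with probability tending to one. \qed

\end{document}
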